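# Well-Conditioned Activation Sharing Needs Quadratic Width to Stably Fit a Random Two-Layer Teacher without a Strong Shortcut

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation Sharing updates a layer with the activation of a lower layer in place of its own input. It is supported by a convergence argument for linear networks, and in experiments it depends heavily on shortcuts. We show that nonlinearity makes it expensive. We study the population dynamics with weight decay, for Gaussian inputs of dimension $d$, more than $d$ outputs, and a two-layer teacher with $d$ random orthonormal neurons. Backpropagation has a stable, nearly exact solution with $d$ hidden neurons. Under Activation Sharing, a two-layer student needs $\Omega(d^2)$ hidden neurons before any stable equilibrium with well-conditioned output weights reaches a small constant error. This holds with high probability, for arbitrary student activation functions and any smooth rule for the first layer. For Forward Alignment, if activities and output weights are also bounded, the required width is $\Theta(d^2/\log d)$. For smooth odd activations, shortcuts produce a sharp transition. The quadratic bound persists while the teacher's shortcut is weaker than the mean slope of its activation, and $d$ neurons suffice once it is stronger. All results concern the existence of stable equilibria, not convergence from a random initialization.

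## 1 Introduction

Backpropagation (BP) forms each weight update from an exact error and an exact activation. Exact errors require the feedback path to know the forward weights, which is the weight transport problem. Feedback weights can be learned instead [1, 2], but the rules that learn them need bidirectional connections between forward and feedback neurons.

Woo, Park, Hong and Jeon [3] removed these connections by giving up exact activations. Their Forward Alignment replaces the input of a layer by a fixed random projection of an earlier activation. Their Activation Sharing uses the earlier activation itself, and its version with learned feedback weights is called ASAP. They give a convergence argument for two-layer linear networks, and they train deep ResNets. The results depend strongly on shortcuts. On CIFAR-100, removing the shortcuts of ResNet-18 lowers the accuracy of BP from 77.7% to 77.3%, and that of ASAP from 68.9% to 51.7%.

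This leaves the central hypothesis of [3] open. Can a nonlinear network adapt to wrong activations, as a linear network does, and still compute what BP computes? If it can, what does this cost, and why do shortcuts matter?

In this paper, we determine the cost for well-conditioned equilibria of a two-layer teacher–student model with Gaussian inputs and more outputs than inputs. The required width rises from $d$ to order $d^2$, even for constant accuracy (Theorem 1). The obstruction is dynamical: the narrow student can represent the teacher, but its accurate well-conditioned equilibria are all unstable. For smooth odd activations, we give matching constructions and find the exact shortcut strength at which the cost disappears (Theorem 2). A weaker form of this dichotomy holds for every block size (Theorem 3).

## 2 Related works

### 2.1 Training with approximate errors

Feedback Alignment [4] propagates errors through random fixed weights. Its convergence is known for linear networks with one hidden layer [4, 5] and for very wide two-layer networks on a finite sample [6]. Garg and Vempala [7] separated it from gradient descent in rank-deficient linear matrix factorization. Refinetti et al. [8] observed that it selects, among equivalent solutions, those aligned with the random weights. We use their view of alignment as a choice among solutions, and ask how wide a network must be before an aligned solution exists.

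### 2.2 Training with approximate activations

Activation compression [9, 10] uses a surrogate that is close to the true activation. Woo and Jeon [11] allow other surrogates and analyze convex losses under a condition relating the surrogate to the true activation. Appendix E of [3] explains the shortcut effect by a term common to the BP and ASAP updates. To our knowledge, no lower bound on width was known for these rules.

### 2.3 Stability with a wrong regressor

In adaptive filtering, a least-squares update with a modified regressor is governed by the eigenvalues of the cross-covariance between the true and modified regressors (see, e.g., [12]). Our Lemma 1 adapts this criterion. The new difficulty is that a hidden layer can change the cross-covariance, so all approximate representations of the teacher must be ruled out at once. This leads to the problem of stabilizing a matrix by multiplication, which Fisher and Fuller [13] studied for diagonal multipliers.

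## 3 The width required by Activation Sharing

### 3.1 Learning rule and teacher

We write $\|\cdot\|$ for the operator norm and $\mathbf 1_j$ for the $j$-th basis vector. The ratio of the first to the $d$-th singular value is denoted by $\operatorname{cond}$, and $Z$ is a standard Gaussian variable.

A block of size $k$ consists of the $k$ layers between the shared activation $x\sim\mathcal N(0,I_d)$ and the output. We include the first layer, for which $x$ is the true input. The last hidden layer is $h=h_\theta(x)\in\mathbb R^n$ and the output is $Wh\in\mathbb R^m$. For a target $y$, let $e=y-Wh$ and $\mathcal L=\frac1d\mathbb E|e|^2$.

The output layer is updated with $\tilde h=Cx$, where $C\in\mathbb R^{n\times d}$ is fixed, has rank $d$, and has rows $c_i$:

$$\dot W=\mathbb E[e\,\tilde h^T]-\lambda W,\qquad \dot\theta=F(W,\theta).\tag{1}$$

In **Activation Sharing**, $C$ is a stack of $n/d$ identity matrices, which is the concatenation used in [3]. In **Forward Alignment**, $C$ has independent standard Gaussian entries. The weight decay $\lambda>0$ is what makes the forward and feedback weights of ASAP agree.

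The variable $\theta$ lies in a finite-dimensional manifold and contains all other weights, including feedback weights. We assume only that $F$ and $H(\theta)=\mathbb E[h_\theta x^T]$ are $C^1$. Thus $F$ may be ASAP, exact BP, or a rule that knows the teacher.

An equilibrium is *unstable* if its Jacobian has an eigenvalue with positive real part, and *stable* otherwise. It is *attracting* if all eigenvalues have negative real part. By the center-stable manifold theorem, the initial conditions that converge to unstable equilibria form a null set, even when these equilibria are not isolated [14, 15].

The teacher is

$$y=Uh^*,\qquad h^*=\beta x+\psi(z),\qquad z=Qx.\tag{2}$$

Here $U\in\mathbb R^{m\times d}$ has orthonormal columns, $Q$ is a Haar orthogonal matrix with rows $q_j$, and $\beta\ge0$ is the shortcut strength. The function $\psi$ acts coordinatewise, is not affine, and satisfies $\mathbb E\psi(Z)^2<\infty$. Its *mean slope* $\mu=\mathbb E[Z\psi(Z)]$ is assumed positive. The zero predictor has loss of order one, and

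$$N:=\mathbb E[h^*x^T]=\beta I+\mu Q.$$

### 3.2 Lower bound

For $k=2$, we allow hidden neurons of the form

$$h_i=\phi_i(a_i\cdot x)+s_i\cdot x,\qquad |a_i|=1,\quad \mathbb E\phi_i(Z)^2<\infty.\tag{3}$$

This includes biases, gains, learned activation functions and dense shortcuts into the hidden layer.

**Theorem 1.** *Let $0\le\beta<\mu$. There is $c=c(\psi,\beta)>0$ with the following property. Let $\kappa\ge1$, $\varepsilon=c\kappa^{-10}$ and $m>d\ge1/\varepsilon$, and fix $C$. With probability at least $1-e^{-\varepsilon d^2}$ over $Q$, the following holds simultaneously for all $U$, $\lambda>0$ and $F$. If (1) has a stable equilibrium of the form (3) with*

$$\mathcal L\le\varepsilon\qquad\text{and}\qquad\operatorname{cond}(W)\operatorname{cond}(C)\le\kappa,$$

*then*

*(a) $C$ has at least $\varepsilon d^2$ nonzero entries, and*

*(b) $\|W\|^2\sum_{i=1}^n\mathbb E\phi_i(Z)^2\ge\varepsilon d^2/\log(nd)$.*

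For Activation Sharing, $\operatorname{cond}(C)=1$ and (a) says that $n\ge\varepsilon d^2$. Below this width, almost every training run fails to converge, converges with loss above $\varepsilon$, or converges with condition number above $\kappa$. The floor $\varepsilon$ depends on neither $d$ nor $\lambda$.

For Forward Alignment, (b) gives $n=\Omega(d^2/\log d)$ when $\kappa$, $\|W\|$ and the activities $\mathbb E\phi_i(Z)^2$ are bounded.

### 3.3 Why can a nonlinear network not align?

Weight decay forces the output layer to read only the $d$ pooled activities $C^Th$. Accuracy then requires $C^Th\approx Rh^*$ for some $d\times d$ matrix $R$. Stability requires the eigenvalues of $RN$ to lie in the closed right half-plane. When $\beta<\mu$, the eigenvalues of $N$ surround the origin, and we prove that a well-conditioned $R$ can correct this only if it carries $\Omega(d^2)$ bits about $Q$.

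A linear network obtains any $R$ for free, by changing the basis of its hidden layer. A nonlinear network needs a separate neuron for each significant entry of $R$.

The theorem also shows that weight transport reappears in the forward path. By a union bound, it holds with probability at least $1-e^{-\varepsilon d^2/2}$ for every $C$ in any fixed list of $e^{\varepsilon d^2/2}$ matrices. Choosing $C$ with a small constant number of bits of information per teacher synapse therefore does not help. In contrast, for $\beta=0$ and smooth odd activations, the choice $C=Q$ works at width $d$ by Lemma 4.

## 4 When Activation Sharing is stable

For the positive results, call $\phi$ *regular* if it is odd, nonlinear and $C^2$, has bounded first and second derivatives, and has positive mean slope. An example is $\tanh$. We take $\psi=\phi_i=\phi$ and fix the shortcuts $s_i$. The rows $a_i$ stay on the unit sphere, as a model of batch normalization. The ASAP rule is (1) together with

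$$\dot B=\mathbb E[e\,\tilde h^T]-\lambda B,\qquad \dot a_i=\eta\,(I-a_ia_i^T)\,\mathbb E[(b_i\cdot e)\,\phi'(a_i\cdot x)\,x],\tag{4}$$

where $b_i$ are the columns of the feedback matrix $B$ and $\eta>0$ is arbitrary.

We say that a rule *stably fits* the teacher if, for all sufficiently small $\lambda>0$, it has an attracting equilibrium with $\mathcal L=O(\lambda^2)$. All other quantities, including $d$, are fixed as $\lambda\to0$.

**Theorem 2.** *Let $\phi$ be regular and $m\ge d$.*

*(a) Let $n=d$, $C=I$ and $s_i=\beta\mathbf 1_i$. For every $Q$, BP stably fits the teacher if $\beta\ne\mu$, and ASAP does so if $\beta>\mu$. In both cases $\operatorname{cond}(W)\le2$.*

*(b) Let $\beta=0$ and $s_i=0$. Let $C$ be Gaussian with $n=\lceil K_0d^2/\log d\rceil$, for a sufficiently large absolute constant $K_0$. With probability tending to one as $d\to\infty$, the rule (1), (4) stably fits the teacher with $\operatorname{cond}(W)\operatorname{cond}(C)\le30$ and $\|W\|\le1$.*

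**Effect of shortcut** Theorems 1 and 2(a) place the transition exactly at $\beta=\mu$. Below it, well-conditioned Activation Sharing needs $\Omega(d^2)$ neurons, and above it $d$ suffice. BP has no such transition. The usual shortcut $\beta=1$ is above the threshold for $\tanh$. The shortcut must belong to the function being learned, since Theorem 1 already allows the student arbitrary $s_i$.

**Effect of width** Theorem 2(b) shows that Theorem 1(b) is tight, including its logarithm. The order $d^2$ in Theorem 1(a) is attained by a frozen hidden layer. Take $d$ stacked identities, and let neuron $p$ of copy $j$ compute $(N^{-1})_{pj}h^*_j$. Then $C^TH=I$. The equilibrium $W=UNC^T/(1+\lambda)$ is attracting, has loss $O(\lambda^2)$, and has condition number at most $(\mu+\beta)/(\mu-\beta)$.

**Effect of block size** Additional depth does not remove the error floor when neurons saturate, while strong shortcuts work at every depth.

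**Theorem 3.** *(a) Let $\beta=0$, let $\psi$ be bounded, and let $m>d$. Use Activation Sharing with $n=rd$. Let $h$ be the output of any network with $|h_i|\le1$. For all $r$ and $\kappa$ there is $\varepsilon'=\varepsilon'(\psi,r,\kappa)>0$ such that, for large $d$ and with probability at least $1-e^{-\varepsilon'd^2}$, every stable equilibrium with $\|W\|\le\kappa$ and $\operatorname{cond}(W)\le\kappa$ has $\mathcal L>\varepsilon'$.*

*(b) Let $\phi$ be regular and $m\ge d$. Consider the residual block*

$$h^0=x,\qquad h^\ell=h^{\ell-1}+\alpha\,\phi(A_\ell h^{\ell-1})\quad(1\le\ell<k),$$

*with output $Wh^{k-1}$ and unit rows in each $A_\ell$. Every layer is updated with its exact backpropagated error and the shared activation $x$, with weight decay on $W$. The teacher has the same form, with $W=U$ and independent Haar matrices $A_\ell=Q_\ell$. There is $\alpha_0(k,\phi)>0$ such that, with probability tending to one as $d\to\infty$, this rule stably fits the teacher for every $0<\alpha\le\alpha_0$.*

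Part (a) applies to the $k$-layer $\tanh$ teacher with weights $Q,I,\dots,I,U$, which a student of the same architecture represents exactly.

**Effect of output dimension** Theorem 1 uses $m>d$, as in a block that increases the number of channels. The instability of the teacher's own weights does not require this.

**Proposition 4.** *In the setting of Theorem 2(a), let $\beta<\mu$, fix $\eta$, and allow $m=d$. With probability tending to one as $d\to\infty$, the ASAP equilibrium that converges to the teacher's weights as $\lambda\to0$ is unstable for all small $\lambda$. If $\beta=0$, this holds simultaneously for all $2^dd!$ signed permutations of the teacher's neurons.*

**Effect of conditioning** Theorem 1 is false without a bound on the condition number. The leading principal minors of $N$ are almost surely nonzero. By [13], some real diagonal matrix $D$ then makes all eigenvalues of $DN$ positive. The frozen layer $h=Dh^*$ stably fits the teacher at width $d$. Theorem 1 shows that, with high probability, every such $D$ has condition number $\Omega(d^{1/10})$.

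## 5 Discussion

The linear theory of approximate activations relies on a free change of basis in the hidden layer. In our model, a nonlinear network must pay for that change of basis with quadratic width or poor conditioning, unless the target has a sufficiently strong shortcut. This is consistent with the dependence on shortcuts measured in [3], although we do not analyze those convolutional experiments.

Several questions remain. Our lower bounds do not exclude a trajectory that keeps a small loss without converging, and our positive results are local. We do not know whether the conditioning assumption can be removed for the particular rule (4). We also do not know whether the quadratic bound holds for deeper blocks, or for surrogates that are nonlinear in $x$.

# Appendices

## A Mathematical proof of the lower bound

Throughout this appendix, $\gamma=\mu-\beta>0$, and $K$ denotes constants depending only on $\psi$ and $\beta$. The singular values of $N$ lie in $[\gamma,2\mu]$. Let $\mathcal R$ be the set of $d\times d$ matrices with singular values in $[1,\kappa]$.

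We use two facts about Haar orthogonal matrices.

**(H1)** If $f$ is $L$-Lipschitz in the Frobenius norm and $d\ge3$, then $\mathbb P(f(Q)\ge\mathbb Ef+2L+t)\le e^{-c_0dt^2/L^2}$, with $c_0$ absolute. This follows from concentration on each component of $O(d)$ [16, Chapter 5]. The means on the two components differ by at most $2L$, because a reflection moves a matrix by distance 2.

**(H2)** The expected Wasserstein-1 distance between the empirical eigenvalue distribution of $Q$ and the uniform law on the circle is $O(d^{-1/2})$. A stronger bound is proved in [17].

### A.1 Stability gives a stabilizing matrix

**Lemma 1.** *Let $m>d$. At a stable equilibrium of (1) with $\operatorname{cond}(W)\operatorname{cond}(C)\le\kappa$, we have $W=UYC^T$ with $Y$ invertible. Put $R=\|Y\|Y^{-1}$ and $g=\|Y\|C^Th$. Then $R\in\mathcal R$, no eigenvalue of $RN$ has negative real part, and*

$$\mathbb E|Rh^*-g|^2\le\kappa^2\mathcal Ld.\tag{5}$$

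*Proof.* Equation (1) reads $\dot W=(UN-WH)C^T-\lambda W$. At an equilibrium, $W=XC^T$ with $X=(UN-WH)/\lambda$. Hence

$$XP=UN,\qquad P:=C^TH+\lambda I.$$

Since $UN$ has rank $d$, the matrix $P$ is invertible and $X=UY$ with $Y=NP^{-1}$. In particular, $RN=\|Y\|P$.

Choose a unit vector $u$ with $u^TU=0$. Along every trajectory, the row $v=u^TW$ satisfies

$$\dot v=-v\,(H(\theta)C^T+\lambda I).$$

At the equilibrium $v=0$, so the Jacobian is block triangular, with one block equal to $v\mapsto-v(HC^T+\lambda I)$. If $\xi P=\zeta\xi$ with $\xi\neq0$, then $\xi C^T\ne0$ is an eigenvector of this block with eigenvalue $-\zeta$. Stability therefore gives $\operatorname{Re}\zeta\ge0$.

We have $\|W\|\ge\|Y\|\sigma_d(C)$ and $\sigma_d(W)\le\sigma_d(Y)\|C\|$. Thus $\operatorname{cond}(Y)\le\kappa$ and $R\in\mathcal R$. Finally, $Rh^*-g=RU^Te$, which gives (5). ∎

### A.2 No small family contains a stabilizing matrix

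**Lemma 2.** *Let $M$ be a real $d\times d$ matrix with $\|M\|\le1/\gamma$ and no eigenvalue of negative real part. Then*

$$\Phi(M):=\frac2\gamma\operatorname{tr}M-\operatorname{tr}M^2\ \ge\ d\,\sigma_d(M)^2.$$

*Proof.* Each eigenvalue $\zeta$ has $0\le\operatorname{Re}\zeta\le1/\gamma$. Therefore

$$\sigma_d(M)^2\le|\zeta|^2=2(\operatorname{Re}\zeta)^2-\operatorname{Re}(\zeta^2)\le\tfrac2\gamma\operatorname{Re}\zeta-\operatorname{Re}(\zeta^2).$$

Sum over the eigenvalues. ∎

Eigenvalues of non-normal matrices are sensitive to perturbation, but these two traces are not. This is what allows us to treat approximate solutions.

**Lemma 3.** *There is $c_1=c_1(\psi,\beta)\in(0,\frac12)$ such that the following holds for $\delta=c_1\kappa^{-2}$ and $d\ge\delta^{-2}$. Let $\mathcal S$ be a deterministic set of at most $e^{\delta^2d^2}$ matrices. With probability at least $1-e^{-\delta^2d^2}$, for every $R\in\mathcal R$ within Frobenius distance $\delta\sqrt d$ of $\mathcal S$, the matrix $RN$ has an eigenvalue with negative real part.*

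*Proof.* Write $\Gamma=N^{-1}$ and $f_R(Q)=\Phi(\Gamma R^{-1})$. Inversion preserves the sign of the real part of an eigenvalue. So if $RN$ has no eigenvalue with negative real part, Lemma 2 gives

$$f_R(Q)\ge\tau d,\qquad\tau=(2\mu\kappa)^{-2}.\tag{6}$$

*Lipschitz bound.* On $\{\|M\|\le1/\gamma\}$, the function $\Phi$ is $4\sqrt d/\gamma$-Lipschitz. Since $\|\Gamma\|\le1/\gamma$ and $\|R^{-1}\|\le1$, the resolvent identity shows that $f_R(Q)$ is $K\sqrt d$-Lipschitz in each of $R\in\mathcal R$ and $Q$.

*Mean.* For $p=1,2$, the function $(\beta+\mu\zeta)^{-p}$ is Lipschitz on the unit circle. Because $\beta<\mu$, it is a power series in $1/\zeta$ without constant term, so its mean on the circle is zero. By (H2),

$$\mathbb E|\operatorname{tr}\Gamma^p|\le K\sqrt d.$$

The law of $\Gamma$ is invariant under orthogonal conjugation. Hence $\mathbb E\Gamma=\alpha_0I$ with $|\alpha_0|\le Kd^{-1/2}$, and

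$$\mathbb E\,\Gamma_{ab}\Gamma_{a'b'}=\alpha_1\delta_{ab}\delta_{a'b'}+\alpha_2\delta_{aa'}\delta_{bb'}+\alpha_3\delta_{ab'}\delta_{ba'},$$

where subscripted $\delta$ is the Kronecker symbol. We have $|\alpha_3|\le\alpha_2=\mathbb E\Gamma_{12}^2\le K/d$. Moreover,

$$d^2\alpha_1+d\alpha_2+d\alpha_3=\mathbb E(\operatorname{tr}\Gamma)^2\in[0,Kd^{3/2}],\qquad |d\alpha_1+d\alpha_2+d^2\alpha_3|=|\mathbb E\operatorname{tr}\Gamma^2|\le K\sqrt d.$$

It follows that $|\alpha_1|\le Kd^{-1/2}$ and then $|\alpha_3|\le Kd^{-3/2}$. With $T=R^{-1}$,

$$\mathbb Ef_R=\tfrac2\gamma\alpha_0\operatorname{tr}T-\alpha_1\operatorname{tr}T^2-\alpha_2\|T\|_F^2-\alpha_3(\operatorname{tr}T)^2\le K\sqrt d.$$

*Union bound.* For each $S\in\mathcal S$ within distance $\delta\sqrt d$ of $\mathcal R$, fix $R_S\in\mathcal R$ within that distance of $S$. Suppose some $R$ as in the lemma satisfies (6). Then some $R_S$ has $f_{R_S}(Q)\ge(\tau-2K\delta)d\ge\frac34\tau d$, provided $c_1$ is small.

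Since $\sqrt d\le\delta d$, the term $\mathbb Ef+2L$ in (H1) is at most $\tau d/4$ for small $c_1$. Each of these events therefore has probability at most $\exp(-c_0\tau^2d^2/4K^2)\le e^{-2\delta^2d^2}$. Sum over $\mathcal S$. ∎

### A.3 Proof of Theorem 1

Let $\mathrm{He}_\nu$ be the orthonormal Hermite polynomials. As $\psi$ is not affine, it has a coefficient $\psi_\nu\ne0$ with $\nu\ge2$. Write $\phi_{i,\nu}$ for the corresponding coefficient of $\phi_i$.

For unit vectors $a,a'$, we have $\mathbb E[\mathrm{He}_\nu(a\cdot x)\mathrm{He}_\nu(a'\cdot x)]=(a\cdot a')^\nu$. Thus $\mathrm{He}_\nu(a\cdot x)\mapsto a^{\otimes\nu}$ extends to an isometry on the Hermite components of degree $\nu$. Shortcuts are linear and do not contribute to these components.

Take $c$ so small that $2\varepsilon\le\delta^2$ and $\kappa\sqrt\varepsilon/|\psi_\nu|\le\delta/2$. Consider an equilibrium as in the theorem, with $R$ and $g$ from Lemma 1. We show that if (a) or (b) fails, then $R$ is within $\delta\sqrt d$ of one of two small deterministic sets.

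**Part (a).** Let column $p$ of $C$ have $r_p$ nonzero entries, and suppose $\sum_pr_p<\varepsilon d^2$. View tensors as $d\times d^{\nu-1}$ matrices. The degree-$\nu$ tensor of $g_p$ has rank at most $r_p$. That of $(Rh^*)_p$ is $\psi_\nu\sum_jR_{pj}q_j^{\otimes\nu}$, whose singular values are $|\psi_\nu R_{pj}|$.

Let $R'$ keep the $r_p$ entries of largest magnitude in each row $p$ of $R$. The Eckart–Young theorem and (5) give

$$\psi_\nu^2\|R-R'\|_F^2\le\kappa^2\varepsilon d,\qquad\text{so}\qquad\|R-R'\|_F\le\tfrac12\delta\sqrt d.\tag{7}$$

The matrix $R'$ has at most $\varepsilon d^2$ nonzero entries and Frobenius norm at most $\kappa\sqrt d$. By choosing a support and then a net of a Euclidean ball, we obtain a $\frac12\delta\sqrt d$-net $\mathcal S_1$ of all such matrices with

$$\log|\mathcal S_1|\le\varepsilon d^2\log\frac{15\kappa}{\delta\varepsilon}\le\delta^2d^2.$$

The last inequality holds for all $\kappa\ge1$ when $c$ is small.

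**Part (b).** Suppose $\|W\|^2\sum_i\mathbb E\phi_i(Z)^2<E_0:=\varepsilon d^2/\log(nd)$. Now define $R'_{pj}=\mathbb E[g_p\mathrm{He}_\nu(z_j)]/\psi_\nu$. Bessel's inequality and (5) give (7) again. Explicitly,

$$R'=\frac{\|Y\|}{\psi_\nu}\sum_{i,j}\phi_{i,\nu}\,(a_i\cdot q_j)^\nu\,c_i\mathbf 1_j^T.$$

We have $\sum_j|a_i\cdot q_j|^\nu\le1$ and $\|Y\|\|C\|_F\le\kappa\sqrt d\,\|W\|$. By Cauchy–Schwarz, $R'$ lies in the convex hull of $0$ and the at most $2nd$ matrices

$$\pm\Lambda\,c_i\mathbf 1_j^T/|c_i|\quad(c_i\neq0),\qquad\Lambda=\kappa\sqrt{dE_0}/|\psi_\nu|.$$

These matrices do not depend on $Q$.

We apply Maurey's sampling argument (see [18]). An average of $t$ independent samples from this convex combination has mean squared distance at most $\Lambda^2/t$ from $R'$. Put $t_0=4\Lambda^2/(\delta^2d)$. If $t_0\le1$, take $\mathcal S_2=\{0\}$. Otherwise let $\mathcal S_2$ consist of all averages of $\lceil t_0\rceil$ of these points, with repetition. In both cases $R'$ is within $\frac12\delta\sqrt d$ of $\mathcal S_2$, and

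$$\log|\mathcal S_2|\le2t_0\log(2nd+1)\le\frac{16\kappa^2\varepsilon d^2}{\delta^2\psi_\nu^2}\le\delta^2d^2$$

when $c$ is small.

Apply Lemma 3 to $\mathcal S_1$ and $\mathcal S_2$. Outside an event of probability at most $2e^{-\delta^2d^2}\le e^{-\varepsilon d^2}$, failure of (a) or (b) contradicts Lemma 1. This event does not depend on $U$, $\lambda$, $F$ or the hidden layer. ∎

## B Mathematical proof that stable solutions exist

### B.1 A sufficient condition

**Lemma 4.** *Let $\phi$ be regular. Suppose each hidden neuron $i$ has an index $j(i)$ and a sign $\sigma_i$ such that $a_i=\sigma_iq_{j(i)}$ gives $h_i=\sigma_ih^*_{j(i)}$. Put $I_j=\{i:j(i)=j\}$ and $R=\sum_i\sigma_ic_i\mathbf 1_{j(i)}^T$. Assume that*

1. *$P=RN$ has a positive definite symmetric part, and*
2. *for each $j$, the vectors $c_i$ with $i\in I_j$ are linearly independent.*

*Then (1), (4) stably fits the teacher, with $W\to UR^{-1}C^T$ as $\lambda\to0$.*

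*Proof.* Both $B-W$ and the restriction of $W$ to $\ker C^T$ decay exactly at rate $\lambda$. It therefore suffices to work on the invariant set $B=W=XC^T$, where $\dot X=\mathbb E[ex^T]-\lambda X$.

At $\lambda=0$, the point $X=UR^{-1}$, $a_i=\sigma_iq_{j(i)}$ has $e=0$. We show that it is attracting within this set. The implicit function theorem then gives an attracting equilibrium at distance $O(\lambda)$, whose loss is $O(\lambda^2)$.

Perturb $X$ by $\Delta$ and $a_i$ by $v_i\perp q_{j(i)}$. Write $w_i=Xc_i$ and $V_j=\sum_{i\in I_j}w_iv_i^T$, so that $V_jq_j=0$. To first order, the output changes by

$$u=\Delta Rh^*+\sum_j\phi'(z_j)V_jx.$$

Gaussian integration by parts gives $\mathbb E\phi'(Z)=\mu$. Let $\chi=\phi'-\mu$, which is even and centered, and let $\rho=\mathbb E\chi(Z)^2>0$. Then

$$L:=\mathbb E[ux^T]=\Delta P+\mu\sum_jV_j,\qquad\mathbb E[u\,\chi(z_j)z_l]=\rho V_jq_l\quad(l\ne j).\tag{8}$$

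The first identity holds because $V_jx$ is centered and independent of $z_j$. For the second, each coordinate of $h^*$ is a sum of functions of single coordinates of $z$, so it is orthogonal to $\chi(z_j)z_l$. Among the terms $\phi'(z_{j'})z_{l'}$ with $l'\neq j'$, parity forces $l'=l$, and independence then forces $j'=j$.

Let $\Pi_j=I-q_jq_j^T$ and $G_j=\mathbb E[\phi'(z_j)ux^T]\Pi_j=\mu L\Pi_j+\rho V_j$. The linearized dynamics is

$$\dot\Delta=-L,\qquad\dot v_i=-\eta\,G_{j(i)}^Tw_i.\tag{9}$$

Consider $\mathcal E=\frac12\|L\|_F^2+\frac\rho2\sum_j\|V_j\|_F^2$. It is positive definite in $(\Delta,v)$, because $P$ is invertible and the $w_i$ within each $I_j$ are independent. Using $\dot V_j=\dot V_j\Pi_j$, we get

$$\dot{\mathcal E}=-\langle L,LP\rangle+\sum_j\langle G_j,\dot V_j\rangle=-\langle L,LP\rangle-\eta\sum_i|G_{j(i)}^Tw_i|^2\le0.$$

If this vanishes, then $L=0$ by condition 1, and $V_j^Tw_i=0$ for all $i\in I_j$. The columns of $V_j$ lie in the span of these $w_i$, so $V_j=0$. Hence $\dot{\mathcal E}$ is negative definite. ∎

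### B.2 Proof of Theorem 2

**Part (a).** Take $j(i)=i$ and $\sigma_i=1$, so that $R=I$ and $P=N$. If $\beta>\mu$, the symmetric part of $N$ is at least $(\beta-\mu)I$, and Lemma 4 applies.

For BP, the functions $z_l$ and $\chi(z_j)z_l/\sqrt\rho$ with $l\ne j$ are orthonormal. So (8) gives $\mathbb E|u|^2\ge2\mathcal E$, and $\mathcal E$ is positive definite whenever $\beta\ne\mu$. The teacher is thus a nondegenerate minimum of the loss, and it persists under small weight decay. In both cases $W\to U$.

**Part (b).** The vectors $\xi_i=Qc_i$ are independent standard Gaussians. Let $j(i)$ maximize $|\xi_{ij}|$, and let $\sigma_i$ be the sign of that coordinate. Put $r=n/d$. Gaussian tail bounds and the Chernoff bound give, with probability tending to one,

$$\sqrt{\log d}\le|\xi_{i,j(i)}|\le3\sqrt{\log d}\quad\text{for all }i,\qquad r/2\le|I_j|\le2r\le d\quad\text{for all }j.$$

Any $d$ of the $c_i$ are almost surely independent, so condition 2 holds.

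We have $QPQ^T=\mu QR$, with $QR=\sum_i\sigma_i\xi_i\mathbf 1_{j(i)}^T$. Split $QR=D+E$ into its diagonal and off-diagonal parts. The diagonal entries lie between $\frac12r\sqrt{\log d}$ and $6r\sqrt{\log d}$.

Condition on all $j(i)$ and $\xi_{i,j(i)}$. The remaining coordinates are independent Gaussians truncated to symmetric intervals, so they are centered and 1-subgaussian. Hence $E$ has independent centered subgaussian entries with variance proxy at most $2r$. By [18, Theorem 4.4.5], $\|E\|\le K_1\sqrt{rd}$ with probability tending to one, where $K_1$ is absolute. This is at most $\frac14r\sqrt{\log d}$ if $K_0\ge16K_1^2$.

Condition 1 follows, and the singular values of $R$ lie between $\frac14r\sqrt{\log d}$ and $\frac{25}4r\sqrt{\log d}$. Those of $C$ are $(1+o(1))\sqrt n$. So $UR^{-1}C^T$ has condition number at most $25+o(1)$ and norm at most $(4+o(1))/\sqrt{K_0}$. Taking also $K_0\ge25$, Lemma 4 completes the proof. ∎

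## C Arbitrary block size

### C.1 Proof of Theorem 3(a)

Lemmas 1 and 3 do not use the form (3). Consider a stable equilibrium as in the theorem with $\mathcal L\le\varepsilon'$. Since $\|Y\|\le\|W\|\le\kappa$, we have $|g_p|\le b:=\kappa r$. Define $p_0>0$ by

$$2p_0=\mathbb P\Big(|Z|>\frac{4(b+1)}{\delta\sqrt{\operatorname{Var}\psi(Z)}}\Big).$$

Split each row of $R$ into its $t$ entries of largest magnitude and a tail. Rows have norm at most $\kappa$, so tail entries are at most $\kappa/\sqrt t$ in magnitude. Call a row *spread* if its tail has norm at least $\delta/4$.

For a spread row $p$, apply the Berry–Esseen theorem to the sum of $R_{pj}\psi(z_j)$ over the tail. Its distribution function is within $K\kappa/(\delta\sqrt t)$ of that of a Gaussian with variance at least $\delta^2\operatorname{Var}\psi(Z)/16$. Choose $t$, independently of $d$, so that this error is at most $p_0/2$. The tail sum then avoids any given interval of length $2(b+1)$ with probability at least $p_0$.

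The other terms of $(Rh^*)_p$ are independent of the tail sum. Thus $\mathbb P(|(Rh^*)_p|>b+1)\ge p_0$, and so $\mathbb E((Rh^*)_p-g_p)^2\ge p_0$. By (5), at most $\kappa^2\varepsilon'd/p_0$ rows are spread.

Deleting all tails gives a matrix $R'$ with at most $td$ nonzero entries and

$$\|R-R'\|_F^2\le\frac{\delta^2d}{16}+\frac{\kappa^4\varepsilon'd}{p_0}\le\frac{\delta^2d}4$$

for sufficiently small $\varepsilon'\le\delta^2$. For large $d$ we have $td\le\varepsilon d^2$, so $R$ is within $\delta\sqrt d$ of the net $\mathcal S_1$ of Appendix A.3. Lemma 3 excludes this with the stated probability. ∎

### C.2 Proof of Theorem 3(b)

Here constants depend only on $k$ and $\phi$, and $\alpha\le1$. Perturb $W$ by $\Delta$ and $A_\ell$ by $V_\ell/\alpha$, where each row of $V_\ell$ is orthogonal to the corresponding row of $Q_\ell$. Write $\xi=(\Delta,V_1,\dots,V_{k-1})$. To first order, the output changes by

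$$J\xi=\Delta h^{k-1}+U\sum_\ell T_\ell D_\ell V_\ell h^{\ell-1},$$

where $T_\ell=\partial h^{k-1}/\partial h^\ell$ and $D_\ell=\operatorname{diag}\phi'(Q_\ell h^{\ell-1})$.

Define $\tilde J$ by replacing the explicit factors $h^{k-1}$ and $h^{\ell-1}$ by $x$, leaving $T_\ell$ and $D_\ell$ unchanged. Regard both as maps into $L^2$. At $\lambda=0$, the linearized rule is $\dot\xi=-\Theta\tilde J^*J\xi$, where $\Theta$ is a positive diagonal matrix of learning rates. We compare $J$ and $\tilde J$ with

$$J_0\xi=\Delta x+U\sum_\ell\operatorname{diag}(\phi'(Q_\ell x))\,V_\ell x.$$

The map $h^\ell-x$ is odd and $K\alpha$-Lipschitz. Gaussian concentration therefore gives $\|a\cdot(h^\ell-x)\|_{L^4}\le K\alpha|a|$ for every vector $a$. Also, $\|T_\ell-I\|\le K\alpha$, and $\phi'$ is bounded and Lipschitz. Applying Cauchy–Schwarz to each coordinate gives

$$\|J-J_0\|\le K\alpha,\qquad\|\tilde J-J_0\|\le K\alpha,\qquad\|J_0\|\le K.$$

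It remains to bound $J_0$ from below. Since $\phi$ is odd and nonlinear, it has a Hermite coefficient $\phi_\nu\ne0$ with $\nu\ge3$. For a unit vector $q$ and $v\perp q$, the degree-$\nu$ tensor of $\phi'(q\cdot x)(v\cdot x)$ is $\phi_\nu\frac{d}{dt}(q+tv)^{\otimes\nu}\big|_{t=0}$. Its squared norm is $\nu\phi_\nu^2|v|^2$. Its inner product with the tensor of another such pair $(q',v')$ has magnitude at most $\nu^2\phi_\nu^2|q\cdot q'||v||v'|$.

With probability tending to one, the $j$-th rows of distinct $Q_\ell$ have inner products at most $d^{-1/4}$ in magnitude, for all $j$. For large $d$, the components of degrees $1$ and $\nu$ then give

$$\|J_0\xi\|^2\ge\Big\|\Delta+\mu U\sum_\ell V_\ell\Big\|_F^2+\phi_\nu^2\sum_\ell\|V_\ell\|_F^2\ge c_2|\xi|^2,$$

with $c_2=c_2(k,\phi)>0$.

Thus $\langle\tilde J\xi,J\xi\rangle\ge(c_2-K\alpha)|\xi|^2$. For small $\alpha$, the form $\langle\xi,\Theta^{-1}\xi\rangle$ is a strict Lyapunov function of the linearized rule. The implicit function theorem handles small $\lambda$, as in Lemma 4. ∎

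## D Proof of Proposition 4

We use (8) and (9) with $R=I$ and $j(i)=i$. The vectors $w_j$ are orthonormal. The rows $\xi=w_j^TL$ and $v=v_j^T$ form a closed system of dimension $2d-1$:

$$\dot v=-\eta(\mu\xi\Pi_j+\rho v),\qquad\dot\xi=-\xi N+\mu\dot v.$$

Taking a Schur complement, its characteristic polynomial is

$$\pi(\zeta)=(\zeta+\eta\rho)^{d-1}\det\big(\zeta I+N+\omega(\zeta)\Pi_j\big),\qquad\omega(\zeta)=\frac{\eta\mu^2\zeta}{\zeta+\eta\rho}.$$

The other $m-d$ rows of $L$ obey $\dot\xi=-\xi N$. Since $N$ is invertible, $\pi(0)\ne0$ and the linearization on $B=W$ is invertible. The teacher therefore continues uniquely to an equilibrium for small $\lambda$. It suffices to show that $\pi$ has a root with positive real part.

Take any sequence of orthogonal matrices, with $d\to\infty$, whose eigenvalue distributions tend to the uniform law. Suppose that along a subsequence $\pi$ has no such root. The roots are bounded uniformly in $d$, because the generator of the system is. Hence the functions $f_d=\frac1d\log|\pi|$ are harmonic and locally uniformly bounded on $\operatorname{Re}\zeta>0$.

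For large $|\zeta|$, replacing $\Pi_j$ by $I$ is a rank-one change that multiplies the determinant by $1+O(1/|\zeta|)$. For these $\zeta$,

$$f_d(\zeta)\to f(\zeta):=\log\big|(\zeta+\eta\rho)(\zeta+\omega(\zeta)+\beta)\big|.$$

The function $f$ is harmonic on the right half-plane, where $\operatorname{Re}\omega>0$. By compactness and the identity theorem for harmonic functions, the convergence holds on the whole half-plane.

All roots have nonpositive real part, so $|\pi(\zeta)|\ge|\pi(0)|=(\eta\rho)^{d-1}|\det N|$ for real $\zeta>0$. Since $\beta<\mu$, Jensen's formula gives $\frac1d\log|\det N|\to\log\mu$. Thus $f(\zeta)\ge\log(\eta\rho\mu)$. Letting $\zeta\downarrow0$ gives $\beta\ge\mu$, a contradiction.

Finally, the Wasserstein distance in (H2) is $d^{-1/2}$-Lipschitz in $Q$, by the Hoffman–Wielandt inequality. By (H1) and (H2), it exceeds $d^{-1/4}$ with probability $e^{-\Omega(d^{3/2})}$. This proves the first claim. When $\beta=0$, a signed permutation $\Sigma$ replaces $(U,Q)$ by $(U\Sigma^T,\Sigma Q)$, and $\Sigma Q$ is again Haar. A union bound over the $2^dd!=e^{O(d\log d)}$ choices proves the second claim. ∎
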